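# Zero-Inflated Bandits with False Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

In a zero-inflated bandit, the reward is a Bernoulli gate times a random amount. When both follow $d$-dimensional generalized linear models, Wei, Wan, Shi and Song obtain regret $\widetilde O(d\sqrt T)$, provided that a zero reward always means a closed gate. We determine how far this guarantee extends when the amount itself vanishes with probability up to $\eta$. Under their regularity conditions, the minimax regret is $\widetilde\Theta(\min\{T,\ d\sqrt T+\eta^2dT\})$ for $d^2\le T\le e^{cd}$. The original rate therefore survives up to $\eta\approx T^{-1/4}$ and no further, and a rate $\eta\approx d^{-1/2}$ of false zeros forces linear regret. For links with $s$ bounded derivatives we prove matching bounds of order $\min\{T,\ \min_{2\le k\le s}d^{k/2}(\sqrt T+\eta^kT)\}$. The rate $d\sqrt T$ also fails for the identity, logistic and probit links.

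## 1 Introduction

Rewards in advertising, lending and mobile health are zero most of the time. A standard model writes such a reward as $R=XY$, with a binary gate $Y$ and an amount $X$. Models of this form fall into two groups:

- **Visible gate.** The amount is never zero, so $Y=\mathbb 1(R\ne0)$. These are known as hurdle models [16].
- **Latent gate.** The amount can be zero, as in zero-inflated Poisson and binomial regression [10, 7]. A customer may open an offer and spend nothing. We call this outcome a *false zero*.

Wei et al. [19] introduced zero-inflated (ZI) bandits with a visible gate. Their *product method* estimates the two parts separately and multiplies the upper confidence bounds. For generalized linear models (GLMs), their Theorem 4.3 states regret $\widetilde O(d\sqrt T)$ after an initial exploration period. This rate is optimal up to logarithms, so the room for improvement lies in the hypotheses.

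In the multi-armed case, visibility costs nothing: as they observe, one can redefine the gate to be $\mathbb 1(R\neq0)$. With contexts, this redefinition rescales both regression functions by an unknown function of the action, and neither need remain a GLM. We ask how many false zeros the guarantee can tolerate.

**Table 1.** Regret with false-zero rate at most $\eta$. Logarithms and the cap at $T$ are omitted. Link pairs are written as amount × gate.

| Links | Regret | Result |
|---|---|---|
| Twice differentiable, $\eta=0$ | $\Theta(d\sqrt T)$ | [19] |
| Twice differentiable, worst pair | $\Theta(d\sqrt T+\eta^2dT)$ | Theorems 4.1, 4.2 |
| $s$ times differentiable, worst pair | $\Theta\big(\min_{2\le k\le s}d^{k/2}(\sqrt T+\eta^kT)\big)$ | Theorems 4.1, 4.2 |
| Identity × logistic or probit | $\Omega(\min\{\eta^2dT,\ d^{3/2}\sqrt T\})$ | Theorem 4.3 |
| Logistic × logistic, binary amounts | $\Omega(d^{5/4}\sqrt T)$ | Theorem 4.3 |

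**Contributions.** First, we prove lower bounds. False zeros can make most actions look exactly alike while one action is better by about $\eta^2d$. In particular, visibility of the gate can make the difference between polynomial and exponential learning time. Second, we give one upper confidence bound (UCB) algorithm that matches these bounds at every order of smoothness. Its cost is quadratic in $\eta$, whereas generic misspecification has a linear cost. Third, we show that the obstruction occurs for the links used in practice.

**Related work.** Apart from [19], the closest work is that of Liu et al. [14] on Thompson sampling for zero-inflated counts. Their gate is latent, but their amounts have a parametric law, so the positive counts determine the false-zero rate. We specify only the mean and tails of the amount, as [19] does.

Three other areas are related. First, a uniform model error $\eta$ in linear bandits costs $\widetilde\Theta(\eta\sqrt d\,T)$ [11, 13]. Our fixed-menu lower bound uses nearly orthogonal vectors, as those works do, together with the idea of hiding a good action behind a flat region, familiar from ReLU bandits [5]. Here both links are strictly increasing, and flatness comes from their product.

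Second, degree-$k$ ridge bandits on a fixed ball have a burn-in period of order $d^k$ [12, 8, 17]. Our matching bound for smooth links needs $d^{k+1}$. We obtain it by letting the environment select action sets with multiplicative weights [6]. Jin [9] gives a different separation between adaptive and oblivious action sets, for linear bandits with few arms.

Third, our algorithm combines optimism [1, 18] with estimation by pairwise tests [2]. The thresholds $T^{-1/(2k)}$ resemble the nuisance-rate conditions of orthogonal estimation [4, 15]. We know of no earlier regret bound that is tight in the false-zero rate.

## 2 Zero-Inflated Contextual Bandits with False Zeros

**Setup.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$. An action is a pair of feature vectors $A=(z,w)\in\mathbb B^2$, and a parameter is a pair $\nu=(\beta,\theta)\in\mathbb B^2$. For known links $g,h$, put
$$p_\nu(A)=h(w^\top\theta),\qquad r_\nu(A)=g(z^\top\beta)\,h(w^\top\theta).$$

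In round $t$, the learner receives a nonempty compact *menu* $\mathcal A_t\subseteq\mathbb B^2$, which may depend on the past. It chooses $A_t=(z_t,w_t)\in\mathcal A_t$ and observes only $R_t=X_tY_t$. Given the past and $A_t$:

- $X_t$ and $Y_t$ are independent, and $Y_t\sim\operatorname{Bernoulli}(h(w_t^\top\theta^*))$;
- $X_t-g(z_t^\top\beta^*)$ is centered and $1$-sub-Gaussian;
- $\mathbb P(X_t=0)\le\eta$, where $\eta\in[0,1]$ is known.

The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{A\in\mathcal A_t}r_{\nu^*}(A)-r_{\nu^*}(A_t)\Big].$$
For given $g,h,d,\eta$, let $\mathcal R^*(T)$ be the infimum over policies of the supremum of $\mathcal R(T)$ over these environments.

**Assumption 2.1.** For an integer $s\ge2$ and some $M\ge1$, the links are $s$ times differentiable on $[-1,1]$, with
$$|g^{(j)}|,|h^{(j)}|\le M\quad(0\le j\le s),\qquad g',h'\ge1/M,\qquad 1/M\le h\le1.$$

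The case $s=2$ corresponds to the link conditions of [19]. Throughout, $c,C$ are positive constants that depend only on $s$ and the links, and may change from line to line.

**Two direct approaches.** One could use $\mathbb 1(R_t\ne0)$ in place of $Y_t$ and treat the error as misspecification. The generic price $\eta\sqrt d\,T$ then preserves the rate $d\sqrt T$ only for $\eta\lesssim\sqrt{d/T}$. Alternatively, one could rely only on the mean $r_\nu$, which is correctly specified for every $\eta$. Theorem 4.2 with $\eta=1$ shows that this information alone can leave the regret linear for exponentially long.

### 2.1 Tolerant tests and a UCB algorithm

We use both sources of information. The zero pattern locates the parameters to accuracy about $\eta$. At that scale, the mean reward agrees with its Taylor polynomial of degree $k-1$ up to $\eta^k$. The expansion appears only in the analysis.

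Let $\mathcal N\subset\mathbb B^2$ be the product of two $1/T$-nets of $\mathbb B$, with $|\mathcal N|\le(3T)^{2d}$. Set $\sigma^2=1+M^2$ and $D=2\sigma^2\log(2T|\mathcal N|)$. We run two tests, each given by an outcome, a model and a tolerance:
$$(O_i,m,\epsilon)=(R_i,\ r,\ 2M^2/T)\qquad\text{and}\qquad(O_i,m,\epsilon)=(\mathbb 1(R_i\ne0),\ p,\ \eta+M/T).$$
For $\nu,\nu'\in\mathcal N$, write $\Delta_i=m_{\nu'}(A_i)-m_\nu(A_i)$ and $S_i=\operatorname{sign}(\Delta_i)(|\Delta_i|-2\epsilon)_+$. The evidence for $\nu'$ against $\nu$ is
$$\Lambda_t(\nu,\nu')=\sum_{i<t}S_i\Big(O_i-\frac{m_\nu(A_i)+m_{\nu'}(A_i)}2\Big).$$

> **Algorithm 1: UCB with false zeros.** For $t=1,\dots,T$:
> 1. Let $\mathcal C_t$ consist of the $\nu\in\mathcal N$ with $\max_{\nu'\in\mathcal N}\Lambda_t(\nu,\nu')\le D$ in both tests. If there are none, set $\mathcal C_t=\mathcal N$.
> 2. Choose $(A_t,\nu_t)$ maximizing $r_\nu(A)$ over $\mathcal A_t\times\mathcal C_t$.
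> 3. Play $A_t$ and observe $R_t$.

Let $\nu^\circ=(\beta^\circ,\theta^\circ)\in\mathcal N$ approximate both components of $\nu^*$ to within $1/T$.

**Lemma 2.2.** With probability at least $1-1/T$, the following holds for every $t$. We have $\nu^\circ\in\mathcal C_t$, and in both tests every $\nu\in\mathcal C_t$ satisfies
$$\sum_{i<t}\big(|m_\nu(A_i)-m_{\nu^\circ}(A_i)|-2\epsilon\big)_+^2\le8D.$$

## 3 Hiding the Gate with False Zeros

Our hard instances move the two linear predictors along a curve on which the mean reward barely changes. False zeros then conceal the change in the gate probability.

Let $v(a)=\sum_jv_ja^j$ and $u(a)=\sum_ju_ja^j$ have degree at most $\ell\in\{1,2\}$, and put
$$G(a)=g(v(a)),\qquad H(a)=h(u(a)),\qquad F(a)=G(a)H(a).$$
Call the curve $(v,u)$ *admissible* if $|v_0|,|u_0|\le1/2$, its other coefficients lie in $[-1,1]$, and $|G(0)|,H(0)\in[1/8,3/4]$.

Let $\mathbb H=\{\pm n^{-1/2}\}^n$, where $1+n+\dots+n^\ell\le d$, and fix $0<\rho\le1/4$. For $x,\xi\in\mathbb H$, define the following vectors, padded with zeros to dimension $d$:
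$$z_x=w_x=\frac{(x^{\otimes j})_{j=0}^\ell}{\sqrt{\ell+1}},\qquad\beta_\xi=\sqrt{\ell+1}\,\big(v_j\rho^j\xi^{\otimes j}\big)_{j=0}^\ell,\qquad\theta_\xi=\sqrt{\ell+1}\,\big(u_j\rho^j\xi^{\otimes j}\big)_{j=0}^\ell.\tag{1}$$
They lie in $\mathbb B$, since $3(1/4+\rho^2+\rho^4)<1$. In instance $\xi$, action $x$ has mean amount $G(a)$ and gate probability $H(a)$, where $a=\rho\langle\xi,x\rangle$. The next lemma supplies the law of the amount.

**Lemma 3.1 (Masking).** Put $\rho_0=1/(320M)$ and $c_0=1/(128M)$. For an admissible curve and each $|a|\le\rho_0$, there is a law for $X$ on $\{0,G(0)/2,3G(0)/2\}$ with mean $G(a)$ and $\mathbb P(X=0)\le\eta$, such that the resulting reward laws $Q_a$ satisfy
$$\mathrm{KL}(Q_a\|Q_0)\le C\big[(F(a)-F(0))^2+a^2\,\mathbb 1(|a|>c_0\eta)\big].\tag{2}$$

These amounts lie in an interval of length less than $2$, so they are $1$-sub-Gaussian. Put
$$\tau=\sqrt{2\log(4T)/n}.$$
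A typical action has $|\langle\xi,x\rangle|\le\tau$. Masking therefore works up to $\rho\approx\eta/\tau$, which is nearly $\eta\sqrt n$.

In both propositions below, the curve is admissible, the policy is arbitrary, and regret is averaged over uniform $\xi\in\mathbb H$.

**Proposition 3.2 (Flat curves).** Suppose $\tau\le1/2$, $\rho\le\min\{\rho_0,c_0\eta/\tau\}$, and $F$ is constant on $[-\rho/2,\rho/2]$. With the fixed menu $\mathbb H$, the regret is at least $(F(\rho)-F(0))T/2$.

If $F$ is flat only to finite order, the learner receives a weak signal, which it could amplify by aligning its actions with $\xi$. The following menus prevent this for all $\xi$ at once.

**Lemma 3.3 (Menus).** Let $L_1,L_2:\mathbb H^2\to[0,1]$. Suppose that, for every $\xi$, the average of $L_j(\xi,\cdot)$ over $\mathbb H$ is at most $\mu_j>0$. There are menus $\mathcal A_t\subseteq\mathbb H$, determined by past actions and each containing at least half of $\mathbb H$, such that every sequence $x_t\in\mathcal A_t$ satisfies
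$$\sum_{t\le T}L_j(\xi,x_t)\le n+6\mu_jT\qquad\text{for all }\xi\in\mathbb H,\ j=1,2.$$

By concentration of measure, any half of the cube still contains a good action for almost every $\xi$. This gives the second bound.

**Proposition 3.4 (Curves of order $k$).** Suppose $F(a)-F(0)=\gamma a^k+o(a^k)$ as $a\to0$, with $\gamma>0$ and $k\ge2$. For $n\ge n_0$ and $T\ge n^2$, there are a choice of $\rho$ and menus determined by past actions for which the regret is at least
$$c\,\min\Big\{T,\ \Big(\frac{\eta^2n}{\log T}\Big)^{k/2}T,\ n^{(k+1)/2}\sqrt T\Big\}.$$
Here $c,n_0$ depend only on the links and the curve. If the reward laws satisfy (2) without its last term, the middle entry of the minimum can be deleted.

## 4 Theory

### 4.1 Minimax regret under smoothness conditions

**Theorem 4.1.** Under Assumption 2.1, for all $d\ge1$, $T\ge2$ and $\eta\in[0,1]$, Algorithm 1 satisfies
$$\mathcal R(T)\le C\min_{2\le k\le s}\Big[d^{k/2}\sqrt T\log T+(\eta^2d\log T)^{k/2}\,T\Big],$$
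where $C$ depends only on $s$ and $M$.

Our main result is that this bound can be improved only by logarithmic factors.

**Theorem 4.2.** For every $s\ge2$, there are constants $c,d_0>0$ and one pair of links satisfying Assumption 2.1, with $g$ affine, for which the following holds. Let $d\ge d_0$, $d^2\le T\le e^{cd}$ and $\eta\in[0,1]$.

(i) For every policy, there is an environment with a fixed menu in which
$$\mathcal R(T)\ge c\Big[d\sqrt T+\min\Big\{1,\frac{\eta^2d}{\log T}\Big\}^{s/2}T\Big].$$

(ii) Over all environments,
$$\mathcal R^*(T)\ge\frac{c}{(\log T)^{s/2}}\,\min\Big\{T,\ \min_{2\le k\le s}d^{k/2}\big(\sqrt T+\eta^kT\big)\Big\}.$$

For $s=2$, Theorem 4.1 and part (i) give the rate
$$\widetilde\Theta\big(\min\{T,\ d\sqrt T+\eta^2dT\}\big)$$
for both fixed and adaptive menus. The last two terms balance at $\eta=T^{-1/4}$, whatever the dimension. For every $s$, part (i) gives linear regret whenever $d^2\le T\le e^{c\eta^2d}$. The same links admit regret $\widetilde O(d\sqrt T)$ when $\eta=0$.

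For larger $s$, the rate is a staircase in $\eta$. It leaves the level $d^{k/2}\sqrt T$ at $\eta=T^{-1/(2k)}$ and grows like $\eta^k$ until it reaches the next level.

The covariance condition of [19] does not remove the $\eta$-dependent term in (i). That term comes from (1) with $\ell=1$ and $n=d-1$. In each round, relabel the arms by multiplying their coordinates by a fresh uniform sign vector. The menu is unchanged as a set, and each arm now has i.i.d. features with second moment $\operatorname{diag}(1/2,\ I_n/(2n))$.

### 4.2 Lower bounds for standard links

The gate link in Theorem 4.2 is constructed for the purpose. The next result covers the identity–probit and identity–logistic models in the experiments of [19], as well as the product of two logistic events.

**Theorem 4.3.** There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$ and $T\ge d^2$.

(i) If $g$ is the identity and $h$ is logistic or probit, then
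$$\mathcal R^*(T)\ge c\min\{T,\ \eta^2dT/\log T,\ d^{3/2}\sqrt T\}.$$

(ii) For these two pairs, and when both links are logistic, the minimax regret over environments with nonnegative rewards is at least
$$c\min\{T,\ \eta^4dT/\log^2T,\ d^{5/4}\sqrt T\}.$$

(iii) If both links are logistic and $\eta\ge1/2$, the minimax regret over environments with $X_t\in\{0,1\}$ is at least $c\min\{T,\ d^{5/4}\sqrt T\}$.

The instances in (i) have nonpositive rewards, that is, zero-inflated costs. They show that the term $\eta^2dT$ is sharp for these analytic links until it reaches $\min\{T,d^{3/2}\sqrt T\}$. Part (iii) describes a click followed by a conversion, when only the final outcome is recorded.

## 5 Discussion

The $\widetilde O(d\sqrt T)$ guarantee for ZI contextual bandits extends to false-zero rates of order $T^{-1/4}$. Beyond that point, the worst-case cost is set by the smoothness of the links.

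**Scope.** Algorithm 1 needs an upper bound on the false-zero rate and is not computationally efficient. Theorem 4.3 and the intermediate steps of the staircase use adaptive menus. The sharp result for $s=2$ does not need them.

**Open questions.** We have not determined the rate for fixed menus when $s\ge3$. For standard links with nonnegative rewards, we locate the threshold only between $T^{-1/4}$ and $T^{-1/8}$.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 2.2.** Fix a test. Let $o_i$ be the mean of $O_i$ given the past and $A_i$, and put $\zeta_i=O_i-o_i$.

In the first test, $o_i=r_{\nu^*}(A_i)$. In the second, $|o_i-p_{\nu^*}(A_i)|\le\eta$. The choice of the net therefore gives $|o_i-m_{\nu^\circ}(A_i)|\le\epsilon$ in both.

Each $\zeta_i$ is conditionally sub-Gaussian with variance proxy $\sigma^2$. For the indicator, this is Hoeffding's lemma. For the reward, write $\zeta_i=Y_i(X_i-\mathbb EX_i)+(Y_i-\mathbb EY_i)\mathbb EX_i$ with conditional expectations, and first condition on $Y_i$.

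Take $\nu'=\nu^\circ$ in the definition of $S_i$. The process
$$\exp\Big\{-\frac1{2\sigma^2}\sum_{i<t}\big(S_i\zeta_i+S_i^2/4\big)\Big\}$$
is a nonnegative supermartingale. Apply Ville's inequality and a union bound. With probability at least $1-1/T$, for both tests, all $\nu\in\mathcal N$ and all $t$,
$$\sum_{i<t}S_i\zeta_i\ge-\frac14\sum_{i<t}S_i^2-D.$$
Also,
$$S_i\big(o_i-m_{\nu^\circ}(A_i)+\Delta_i/2\big)\ge|S_i|\big(|\Delta_i|/2-\epsilon\big)=S_i^2/2.$$
Adding these gives $\Lambda_t(\nu,\nu^\circ)\ge\frac14\sum_{i<t}S_i^2-D$. Since $\Lambda_t$ is antisymmetric, $\Lambda_t(\nu^\circ,\nu)\le D$ for all $\nu$, and hence $\nu^\circ\in\mathcal C_t$. If $\nu\in\mathcal C_t$, then $\Lambda_t(\nu,\nu^\circ)\le D$, so $\sum_{i<t}S_i^2\le8D$. ∎

**Proof of Lemma 3.1.** Write $G_0=G(0)$. Both $G$ and $H$ are $2M$-Lipschitz on $[-1/4,1/4]$. Thus $|G(a)/G_0-1|\le1/20$ for $|a|\le\rho_0$.

Put $\pi_0=(1-\eta/8)H(0)$, and let $\pi(a)$ be the point of $[(1-\eta/4)H(a),\,H(a)]$ nearest to $\pi_0$. Then $\pi(0)=\pi_0$, and
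$$|\pi(a)-\pi_0|\le\big(|H(a)-H(0)|-\eta H(0)/8\big)_+\le(2M|a|-\eta/64)_+.\tag{3}$$

Let $y=F(a)/(G_0\pi(a))$, which lies in $[0.95,1.4]$. Set $X=0$ with probability $1-\pi(a)/H(a)\le\eta$. Otherwise, set $X=3G_0/2$ with conditional probability $y-1/2$, and $X=G_0/2$ with conditional probability $3/2-y$. Then $\mathbb EX=G_0y\,\pi(a)/H(a)=G(a)$.

The masses of $Q_a$ at $0$, $G_0/2$ and $3G_0/2$ are
$$1-\pi(a),\qquad\frac{3\pi(a)}2-\frac{F(a)}{G_0},\qquad\frac{F(a)}{G_0}-\frac{\pi(a)}2.$$
At $a=0$, each is at least $1/100$. Therefore
$$\mathrm{KL}(Q_a\|Q_0)\le\chi^2(Q_a\|Q_0)\le C\big[(F(a)-F(0))^2+(\pi(a)-\pi_0)^2\big].$$
Now apply (3). ∎

**Proof of Lemma 3.3.** Put $W_{j,t}(\xi)=2^{\sum_{i<t}L_j(\xi,x_i)}$. Let $\mathcal A_t$ consist of the $x\in\mathbb H$ satisfying
$$\sum_\xi W_{j,t}(\xi)L_j(\xi,x)\le4\mu_j\sum_\xi W_{j,t}(\xi),\qquad j=1,2.$$
By Markov's inequality, each condition excludes at most a quarter of $\mathbb H$. Since $2^y\le1+y$ on $[0,1]$, the $j$-th total weight grows by a factor of at most $1+4\mu_j$ per round. Hence $W_{j,T+1}(\xi)\le2^ne^{4\mu_jT}$ for every $\xi$. Take logarithms to base $2$. ∎

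The upper bound also uses a tolerant version of the elliptical potential argument [1].

**Lemma A.1.** Let $\kappa\ge0$, and let $y_t,\omega_t\in\mathbb R^N$ satisfy, for all $t\le T$,
$$\|y_t\|\le1,\qquad\|\omega_t\|^2\le B,\qquad\sum_{i<t}(|y_i^\top\omega_t|-\kappa)_+^2\le B.$$
Put $L=2N\log(1+T)$ and $J=\{t:|y_t^\top\omega_t|>2\kappa\sqrt L\}$. Then $\sum_{t\in J}|y_t^\top\omega_t|\le\sqrt{6BLT}$.

*Proof.* Let $V_t=I+\sum_{i\in J,\,i<t}y_iy_i^\top$. The hypotheses give $\|\omega_t\|_{V_t}^2\le3B+2\kappa^2|J|$. Using $b\le2\log(1+b)$ on $[0,1]$ and the matrix determinant lemma,
$$\sum_{t\in J}\|y_t\|_{V_t^{-1}}^2\le2\log\det V_{T+1}\le L.$$
Write $\Sigma=\sum_{t\in J}(y_t^\top\omega_t)^2$. Cauchy–Schwarz gives $\Sigma\le3BL+2\kappa^2L|J|$, while the definition of $J$ gives $\Sigma\ge4\kappa^2L|J|$. Thus $\Sigma\le6BL$. A second application of Cauchy–Schwarz finishes the proof. ∎

## Appendix B. Proof of the Regret Upper Bound

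**Proof of Theorem 4.1.** Fix $k\in\{2,\dots,s\}$ and work on the event of Lemma 2.2. Its complement contributes at most $2M$ to the regret. For $i\le t$, define
$$\alpha_{it}=z_i^\top(\beta_t-\beta^\circ),\qquad\delta_{it}=w_i^\top(\theta_t-\theta^\circ),$$
$$e_{it}=r_{\nu_t}(A_i)-r_{\nu^\circ}(A_i),\qquad f_{it}=p_{\nu_t}(A_i)-p_{\nu^\circ}(A_i).$$
By optimism, the regret in round $t$ is at most $e_{tt}+4M^2/T$.

**Step 1: Localization.** For $i<t$, put
$$U_{it}=(|e_{it}|-4M^2/T)_++(|f_{it}|-2\eta-2M/T)_++1/T.$$
Then $U_{it}\le C$, and Lemma 2.2 gives $\sum_{i<t}U_{it}^2\le Cd\log T$. We have $|\delta_{it}|\le M|f_{it}|$. The identity
$$\big[g(z_i^\top\beta_t)-g(z_i^\top\beta^\circ)\big]h(w_i^\top\theta_t)=e_{it}-g(z_i^\top\beta^\circ)f_{it}$$
gives $|\alpha_{it}|\le M^2(|e_{it}|+M|f_{it}|)$. Consequently,
$$|e_{it}|\le CU_{it},\qquad|\alpha_{it}|+|\delta_{it}|\le C(\eta+U_{it})\qquad(i<t).\tag{4}$$

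Apply Lemma A.1 to $\alpha$ and to $\delta$, with $N=d$, $\kappa=C\eta$ and $B=Cd\log T$. Outside $J$, use the threshold defining $J$. On $J$, use $|\alpha_{tt}|^k\le2^{k-1}|\alpha_{tt}|$, and likewise for $\delta$. This yields
$$\sum_{t\le T}\big(|\alpha_{tt}|^k+|\delta_{tt}|^k\big)\le C(\eta^2d\log T)^{k/2}T+Cd\sqrt T\log T.\tag{5}$$

**Step 2: Taylor expansion.** Define
$$P_{it}=\sum_{\substack{j,l\ge0\\1\le j+l\le k-1}}\frac{g^{(j)}(z_i^\top\beta^\circ)\,h^{(l)}(w_i^\top\theta^\circ)}{j!\,l!}\,\alpha_{it}^j\delta_{it}^l.$$
Taylor's theorem along the segment from $\nu^\circ$ to $\nu_t$ gives
$$|e_{it}-P_{it}|\le C\big(|\alpha_{it}|^k+|\delta_{it}|^k\big)\qquad(i\le t).\tag{6}$$
Together with (4) and $U_{it}\le C$, this implies $|P_{it}|\le C(\eta^k+U_{it})$ for $i<t$.

**Step 3: The polynomial part.** Observe that
$$\alpha_{it}^j\delta_{it}^l=\big\langle z_i^{\otimes j}\otimes w_i^{\otimes l},\ (\beta_t-\beta^\circ)^{\otimes j}\otimes(\theta_t-\theta^\circ)^{\otimes l}\big\rangle.$$
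The coefficients in $P_{it}$ are bounded and do not depend on $t$. After rescaling by a constant, we can therefore write $P_{it}=y_i^\top\omega_t$ in dimension $N\le Cd^{k-1}$, with $\|y_i\|\le1$ and $\|\omega_t\|\le C$.

Lemma A.1 with $\kappa=C\eta^k$ and $B=Cd\log T$ gives
$$\sum_{t\le T}|P_{tt}|\le C\eta^kd^{(k-1)/2}T\sqrt{\log T}+Cd^{k/2}\sqrt T\log T.$$
Combining this with (5) and (6) bounds $\sum_te_{tt}$ as claimed. ∎

## Appendix C. Proofs of the Regret Lower Bounds

Let $\mathbb P$ be the joint law of a uniform $\xi\in\mathbb H$ and the interaction in instance $\xi$. Let $\mathbb P_0$ be the law with the same policy and menu rule when every reward is drawn independently from $Q_0$. Under $\mathbb P_0$, the interaction is independent of $\xi$.

If one of $x,\xi\in\mathbb H$ is fixed and the other is uniform, the Hoeffding and Khintchine inequalities [3] give
$$\Pr(|\langle\xi,x\rangle|>\tau)\le\frac1{2T},\qquad\mathbb E\langle\xi,x\rangle^{2k}\le\frac{K_k}{n^k},\quad\text{where }K_k=(2k-1)!!.\tag{7}$$

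### C.1 Proof of Proposition 3.2

Let $E$ be the event that $|\langle\xi,x_t\rangle|\le\tau$ for all $t\le T$. By (7), $\mathbb P_0(E)\ge1/2$.

On $E$, each $a_t=\rho\langle\xi,x_t\rangle$ satisfies $|a_t|\le\min\{\rho/2,c_0\eta\}$. Hence $F(a_t)=F(0)$, and (2) gives $Q_{a_t}=Q_0$. The likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is therefore $1$ on $E$, so $\mathbb P(E)\ge1/2$.

The action $x=\xi$ has mean $F(\rho)$. Each round thus has regret at least $F(\rho)-F(0)$ on $E$, and nonnegative regret off $E$. ∎

### C.2 Proof of Proposition 3.4

We may assume $\eta>0$. Choose $\rho_1\le\rho_0$ such that
$$F(a)-F(0)\ge\tfrac\gamma2a^k\quad(0\le a\le\rho_1),\qquad|F(a)-F(0)|\le2\gamma|a|^k\quad(|a|\le\rho_1).$$
For a constant $c_1\le\min\{\rho_1,c_0\}$ to be fixed below, set
$$\rho=c_1\min\big\{1,\ \eta/\tau,\ (n^{k+1}/T)^{1/(2k)}\big\}.$$

**Step 1: The menus.** Apply Lemma 3.3 with $L_1=\langle\xi,x\rangle^{2k}$ and $L_2=\mathbb 1(|\langle\xi,x\rangle|>\tau)$. By (7), for every $\xi$ and every possible play,
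$$\sum_t\langle\xi,x_t\rangle^{2k}\le n+\frac{6K_kT}{n^k},\qquad\#\{t:|\langle\xi,x_t\rangle|>\tau\}\le n+3.\tag{8}$$

**Step 2: The learner gains little information.** We have $\rho\tau\le c_0\eta$. The chain rule, (2) and (8) give
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le C\Big[\rho^{2k}\Big(n+\frac{6K_kT}{n^k}\Big)+\rho^2(n+3)\Big]\le Cc_1^2n.$$
Fix $c_1$ so small that this is at most $n/128$.

**Step 3: Good actions remain available.** Let $\mathcal A$ contain at least half of $\mathbb H$, and let $b(\xi)$ be the Hamming distance from a uniform $\xi$ to $\mathcal A$. The bounded differences inequality [3] bounds each tail of $b-\mathbb Eb$ at distance $y$ by $e^{-2y^2/n}$.

Since $\Pr(b=0)\ge1/2$, the lower tail gives $\mathbb Eb\le\sqrt{n\log2/2}\le n/8$ for $n\ge23$. The upper tail then gives $\Pr(b>n/4)\le e^{-n/32}$.

Let $E_t$ be the event that no $x\in\mathcal A_t$ has $\langle\xi,x\rangle\ge1/2$. Equivalently, $\xi$ is at Hamming distance more than $n/4$ from $\mathcal A_t$. Under $\mathbb P_0$ the menu is independent of $\xi$, so $\mathbb P_0(E_t)\le e^{-n/32}$. By data processing, for $n\ge89$,
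$$\mathbb P(E_t)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{n/32}\le\frac12.$$

**Step 4: The regret.** The regret in round $t$ is at least
$$\frac\gamma2\Big(\frac\rho2\Big)^k\mathbb 1(E_t^c)-2\gamma\rho^k|\langle\xi,x_t\rangle|^k.$$
On $E_t$, this holds because regret is nonnegative. By (8), Cauchy–Schwarz and $T\ge n^2$,
$$\sum_t|\langle\xi,x_t\rangle|^k\le T\sqrt{(1+6K_k)/n}.$$
The expected regret is therefore at least
$$\gamma\rho^kT\Big[2^{-k-2}-2\sqrt{(1+6K_k)/n}\Big]\ge2^{-k-3}\gamma\rho^kT$$
for $n\ge n_0$. Substituting $\rho$ proves the bound.

The entry $\eta/\tau$ in the definition of $\rho$ served only to control the last term of (2). This proves the final assertion. ∎

### C.3 Proof of Theorem 4.2

**Step 1: The links.** Choose a smooth function $\psi_1$, supported in $(-1/2,0)$, that equals $(u+1/(2k))^k$ near $u=-1/(2k)$ for each $2\le k<s$. Choose a smooth function $\phi$ supported in $[1/2,2]$ with $\phi(1)=1$, and put
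$$\psi_2(u)=\sum_{j\ge2}8^{-js}\,\phi\big(8^j(u-2^{-j})\big).$$

The windows $|u-2^{-j}|\le2\cdot8^{-j}$ are disjoint. Hence $\psi_2$ is smooth away from $0$, with bounded derivatives up to order $s$. For $i<s$, on the $j$-th window,
$$|\psi_2^{(i)}(u)|\le C8^{-j}\le C|u|^3.$$
By induction on $i$, the derivatives of $\psi_2$ up to order $s$ also exist at $0$ and vanish there.

Let $\psi=c_s(\psi_1+\psi_2)$, with $c_s>0$ so small that $|\psi|,|\psi'|\le1/20$. On $[-2,2]$, define
$$g(v)=\frac{4+v}8,\qquad h(u)=\frac{1+\psi(u)}{4-u}.$$
Then $0.15\le h\le0.53$ and $h'=(\psi'+h)/(4-u)\ge1/60$. Thus Assumption 2.1 holds.

For $|u_0|\le1/4$, the line $u(a)=u_0+a$, $v(a)=-u_0-a$ is admissible, and
$$F(a)=\frac{1+\psi(u_0+a)}8.\tag{9}$$
We use these lines with $\ell=1$ and $n=d-1$.

**Step 2: The term $d\sqrt T$.** We use [20, Theorem 24.2] in the following form. In the linear bandit on $\mathbb B$ with standard Gaussian noise and $T\ge d^2$, every policy has regret at least $cd\sqrt T$ for some $\beta^*\in\mathbb B$.

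Take the menu $\mathbb B\times\{0\}$ and $X_t=(4+z_t^\top\beta^*+\varepsilon_t)/8$, with $\varepsilon_t$ standard Gaussian. There are no false zeros, and the gate probability is $h(0)=1/4$. This environment can be simulated from the linear bandit, and its regret is $1/32$ of the linear regret. The bound $cd\sqrt T$ follows.

**Step 3: Part (i).** Suppose $\eta>0$. The condition $T\le e^{cd}$ ensures $\tau\le1/2$. Let $\rho=8^{-j}$ be the largest power of $1/8$ not exceeding $\min\{\rho_0,c_0\eta/\tau\}$. Then $j\ge2$, and we take $u_0=2^{-j}$.

By (9), $F$ is constant on $[-\rho/2,\rho/2]$ and $F(\rho)-F(0)=c_s\rho^s/8$. Proposition 3.2 gives regret at least
$$c\min\{1,\eta^2d/\log T\}^{s/2}\,T.$$
Taking the larger of this bound and that of Step 2 proves (i).

**Step 4: Part (ii).** For $2\le k<s$, take $u_0=-1/(2k)$. Then $F(a)-F(0)=c_sa^k/8$ near $0$, so Proposition 3.4 applies.

Write $I_k=d^{k/2}\eta^kT$ and $J_k=d^{k/2}\sqrt T$. We have shown that $\mathcal R^*(T)$ is at least $c(\log T)^{-s/2}$ times each of
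$$J_2,\qquad\min\{T,I_k,J_{k+1}\}\quad(2\le k<s),\qquad\min\{T,I_s\}.\tag{10}$$

Let $\Psi=\min\{T,\min_{2\le k\le s}(I_k+J_k)\}$. If $I_2\le J_2$, then $\Psi\le2J_2$. Otherwise, let $k\le s$ be the largest index with $I_k>J_k$, so that $\Psi\le2I_k$. If $k<s$, then $I_{k+1}\le J_{k+1}$, so also $\Psi\le2J_{k+1}$. In every case, some quantity in (10) is at least $\Psi/2$. ∎

### C.4 Proof of Theorem 4.3

All the links involved satisfy Assumption 2.1. It suffices to exhibit admissible curves and apply Proposition 3.4.

For $h$ logistic or probit, $h(0)=1/2$. Expand
$$q(u):=h(0)/h(u)=1+q_1u+q_2u^2+q_3u^3+q_4u^4+O(u^5).$$
With $b=\sqrt{2/\pi}$, the coefficients are
$$(q_1,q_2,q_3,q_4)=\begin{cases}(-1/2,\ 1/4,\ -1/12,\ 1/48)&\text{(logistic)},\\(-b,\ b^2,\ b/6-b^3,\ b^4-b^2/3)&\text{(probit)}.\end{cases}$$

**Part (i).** Take $u(a)=a$ and $v(a)=-(1+q_1a)/2$. This line is admissible, and
$$F(a)=-\frac{1+q_1a}{4q(a)}=-\frac14+\frac{q_2}4a^2+O(a^3),\qquad q_2>0.$$
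Apply Proposition 3.4 with $\ell=1$, $k=2$ and $n=d-1$.

**Part (ii).** With positive means, the tangent line to a level curve of $gh$ falls on the side of smaller reward. We use the osculating parabola instead.

For the identity link $g$, put $\lambda=-q_3/(2q_2)$ and
$$u(a)=a+\lambda a^2,\qquad v(a)=\tfrac12\big(1+q_1a+(q_2+q_1\lambda)a^2\big).$$
This curve is admissible for both gate links. The cubic coefficient of $q(u(a))$ is $q_3+2q_2\lambda=0$. Its quartic coefficient is
$$q_4+3q_3\lambda+q_2\lambda^2=-\Gamma,\qquad\text{where }\Gamma=\frac{5q_3^2}{4q_2}-q_4.$$
Hence $F(a)=\frac14+\frac\Gamma4a^4+O(a^5)$. For the logistic link, $\Gamma=1/72$. For the probit link, $\Gamma=(b^2-1/6)^2/4+1/36$. Both are positive.

When both links are logistic, take
$$v(a)=\log\tfrac32+a+\tfrac3{10}a^2,\qquad u(a)=\log\tfrac32-a+\tfrac3{10}a^2.$$
Then $G(0)=H(0)=3/5$, and the curve is admissible. The first four derivatives of $\log h$ at $\log(3/2)$ are $2/5$, $-6/25$, $6/125$ and $66/625$.

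The function $\log F$ is even. Its quadratic coefficient is $2\cdot\frac25\cdot\frac3{10}-\frac6{25}=0$, and its quartic coefficient is
$$-\frac6{25}\cdot\frac9{100}+\frac6{125}\cdot\frac3{10}+\frac1{12}\cdot\frac{66}{625}=\frac1{625}>0.$$

In all three cases, apply Proposition 3.4 with $\ell=2$, $k=4$ and $n=\lfloor\sqrt d\rfloor-1$. The rewards are nonnegative because $G(0)>0$.

**Part (iii).** Use the last curve with $X\sim\operatorname{Bernoulli}(G(a))$. For $|a|\le\rho_0$ we have $G(a)\ge0.57$, so the false-zero rate is below $1/2$. Now $Q_a=\operatorname{Bernoulli}(F(a))$ and $F(0)=9/25$, so (2) holds without its last term. The final assertion of Proposition 3.4 gives $c\min\{T,\ d^{5/4}\sqrt T\}$. ∎
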